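\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathscr{F}}
\newcommand{\mH}{\mathscr{H}}
\newcommand{\mU}{\mathscr{U}}
\newcommand{\mV}{\mathscr{V}}
\newcommand{\mC}{\mathscr{C}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\en}[1]{[\![#1]\!]}
\newcommand{\tr}{\operatorname{Tr}}

\begin{document}

\title[Dynamic Programming for the Burgers Equation with Jumps]{A Direct Approach to Dynamic Programming for the Stochastic Burgers Equation with L\'evy Noise}
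\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main results of Mohan, Sakthivel and Sritharan on the control of the stochastic Burgers equation with quadratic cost and bounded distributed controls. The Hamilton-Jacobi-Bellman (HJB) equation has a continuously differentiable mild solution, the cost satisfies a verification identity, and the feedback law yields an optimal pair. The noise is additive. Its Gaussian part is of trace class and satisfies their nondegeneracy condition, and its jump coefficient is deterministic with moments of all orders $p\geq2$. If this coefficient depends on time, the mild form is written with two-parameter transition operators. We work with the value function itself and use the $L^1$ contraction property of the Burgers equation. No approximating HJB equations, compactness arguments or exponential moments are needed.
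\end{abstract}

\maketitle

\section{Introduction}

Feedback control of a randomly forced fluid leads to an HJB equation on a Hilbert space, and the feedback law requires the gradient of its solution. For the Burgers equation with Gaussian noise, this problem was treated by Da Prato and Debussche \cite{DD1,DD2}. In \cite{DD2}, they estimate approximating HJB equations through the smoothing of the transition semigroup and pass to the limit by compactness. Their bounds on the derivative of the flow rest on exponential moments of the energy. Such moments have recently been obtained for rougher Gaussian noise in \cite{DJP}, again with an application to HJB equations.

Mohan, Sakthivel and Sritharan \cite{MSS} adapted the scheme of \cite{DD2} to a sum of Gaussian and L\'evy noises. Their main results are the existence of a $C^1$ mild solution \cite[Theorem 6.1]{MSS}, and a verification identity together with an optimal feedback pair \cite[Theorem 6.2]{MSS}. Their argument depends on an exponential moment estimate \cite[Proposition 4.2]{MSS} whose proof is deferred to later work. The difficulty of such estimates in the presence of jumps was noted in \cite[Remark 4.7]{HW}. In fact, the estimate already fails for a single Poisson process (see Remark \ref{rem:exp}).

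In this paper, we prove both theorems by a direct argument, using only part of the hypotheses of \cite{MSS} (see Assumption \ref{ass}). We take the jump coefficient to be deterministic, as it must be to serve as a coefficient of the HJB equation. When it depends on time, there is no transition semigroup, and we use the transition operators instead (see Remark \ref{rem:time}). The proof has three steps.
\begin{enumerate}
\item The linearized Burgers equation is a contraction in $L^1$. This bounds the derivative of the flow linearly in the energy norm of the trajectory, so polynomial moments suffice.
\item Over a time $\tau$, the control changes the value by $O(\tau)$. Smoothing over a time $\tau$ costs $\tau^{-\alpha}$ with $\alpha<1$. Summing over dyadic $\tau$ shows that the value function is $C^1$.
\item Differentiating Bellman's principle in time gives one identity. It contains both the mild HJB equation and the verification formula.
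\end{enumerate}
A short absorption argument then shows that the feedback is locally Lipschitz.

Several ingredients are classical. The $L^1$ contraction belongs to the theory of scalar conservation laws \cite{Kr} and is a standard tool for the stochastic Burgers equation \cite{BK}. The passage from $L^1$ to $L^2$ follows Nash \cite{Na}. The derivative formula is due to Bismut \cite{Bi} and Elworthy and Li \cite{EL}, and its use for this problem comes from \cite{DD2}. The dyadic summation and the absorption are familiar from approximation theory and interior Schauder estimates. For other classes of equations, \cite{FG} proves verification theorems without smooth approximating solutions, and \cite{FSW} builds feedback controls from regularity proved directly for the value function.

Sections 2 and 3 describe the control problem and the HJB equation. Section 4 contains the estimates for the state equation, and Section 5 the smoothing property and the differentiability of the value function. The main results, Theorems \ref{thm1} and \ref{thm2}, are proved in Section 6. Bellman's principle is proved in the Appendix.

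\section{Mathematical Formulation}

\subsection{Functional Setting}
Let $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H^1_0(0,1)$, with norm $\|u\|_1=\|D_\xi u\|$ and dual $V'$. We put $Au=-D_\xi^2u$ on $H^2(0,1)\cap V$ and $B(u)=\frac12D_\xi(u^2)$. For $u\in V$, we have $(B(u),u)=0$ and
\begin{equation}\label{sob}
\|u\|_{L^\infty}\leq\|u\|_1,\qquad \|u\|_{L^4}^2\leq\tfrac32\|u\|_{L^1}\|u\|_1 .
\end{equation}
The second inequality follows from $\|u\|_{L^4}^4\leq\|u\|_{L^1}\|u\|_{L^\infty}^3$ and $\|u\|_{L^\infty}^{3/2}\leq\frac32\int_0^1|u|^{1/2}|D_\xi u|\dd\xi$.

We denote by $\mathcal E_{t,s}$ the space of c\`adl\`ag paths $w:[t,s]\to H$ with finite \emph{energy norm}
\[
\en{w}_{t,s}=\Big(\sup_{t\leq r\leq s}\|w(r)\|^2+\int_t^s\|w(r)\|_1^2\dd r\Big)^{1/2},
\]
and omit the subscripts when the interval is clear. By \eqref{sob},
\begin{equation}\label{prod}
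\|D_\xi(aw)\|_{L^1(t,s;H)}\leq2\en a\en w,\qquad \|D_\xi(aw)\|_{L^2(t,s;V')}\leq\en a\en w .
\end{equation}

\subsection{The Noise and the Hypotheses}
Let $(\Omega,\mF,\{\mF_t\},\mathbb P)$ satisfy the usual conditions. It carries a cylindrical $\{\mF_t\}$-Wiener process $W$ on $H$ and an independent $\{\mF_t\}$-Poisson random measure $N$ on $[0,T]\times\mZ$, with $\sigma$-finite intensity $\mathrm dt\,\mu(\mathrm dz)$. The compensated measure is $\widetilde N$. Let $Q$ be a positive, symmetric, injective trace class operator on $H$, and let $G:[0,T]\times\mZ\to H$ be measurable and deterministic.

\begin{Ass}\label{ass}\leavevmode
\begin{itemize}
\item[$(H_1)$] For some $\kappa\in(\frac12,1)$, we have $\mathcal D(A^{\kappa/2})\subset Q^{1/2}H$ and $\|Q^{-1/2}x\|\leq C\|A^{\kappa/2}x\|$ on $\mathcal D(A^{\kappa/2})$.
\item[$(H_2)$] $\int_0^T\int_{\mZ}\|G(t,z)\|^p\mu(\mathrm dz)\dd t<\infty$ for every $p\geq2$.
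\end{itemize}
\end{Ass}

These hypotheses are in force throughout. They follow from $(A_1)$ and $(A_2)$(ii)$'$ of \cite{MSS}; the rest of $(A_2)$ and the condition $(A_3)$ of that paper are not used. We set
\[
\alpha=\frac{1+\kappa}{2}<1,\qquad L(t)=Q^{1/2}W(t)+\int_0^t\int_{\mZ}G(r,z)\widetilde N(\mathrm dr,\mathrm dz).
\]
The martingale $L$ has no fixed jump times, and its increments after time $t$ are independent of $\mF_t$. By $(H_2)$, its quadratic variation $[L]_T=T\tr Q+\int_0^T\int_{\mZ}\|G\|^2\dd N$ has finite cumulants, and hence finite moments, of all orders.

\subsection{Function Spaces}
We write $C^1(H)$ for the continuously Fr\'echet differentiable functions on $H$, and $D$ for the gradient in $x$. As in \cite{MSS}, $C^1_\gamma(H)$ consists of those $g\in C^1(H)$ for which
\[
\sup_{R>0}e^{-\gamma R^2}\sup_{\|x\|\leq R}\big(|g(x)|+\|Dg(x)\|\big)<\infty .
\]

\section{The Control Problem and the HJB Equation}

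Fix $\rho>0$. The set $\mU^{t,T}_\rho$ of \emph{admissible controls} consists of the $\{\mF_s\}$-progressively measurable $H$-valued processes on $[t,T]$ with $\|U\|\leq\rho$. The state equation and the cost are
\begin{gather}
\mathrm dX(s)=[-AX(s)+B(X(s))+U(s)]\dd s+\mathrm dL(s),\qquad X(t)=x\in H,\label{state}\\
\mJ(t,T;x,U)=\E\Big[\int_t^T\Big(\phi(X(s))+\frac12\|U(s)\|^2\Big)\dd s+f(X(T))\Big],\nonumber
\end{gather}
where $\phi(x)=\|x\|_1^2$ and $f(x)=\|x\|^2$.

Like \cite{MSS}, we take the well-posedness of \eqref{state} as known (see \cite{DX,BLZ}): there is a unique adapted solution with paths in $\mathcal E_{t,T}$. Since the noise is additive, the solution is obtained path by path. Indeed, if $K(s)=\int_t^se^{-(s-r)A}\dd L(r)$, then $Z=X-K$ solves the deterministic equation $Z'+AZ=B(Z+K)+U$. Thus $X$ is a Borel, nonanticipating function of $(x,U,L-L(t))$.

Let $Y^{t,x}$ be the solution with $U=0$, and define
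\[
S_{t,s}g(x)=\E\,g(Y^{t,x}(s)),\qquad \Phi_{t,s}(x)=\int_t^sS_{t,q}\phi(x)\dd q .
\]
Uniqueness and the independence of increments give
\begin{equation}\label{markov}
S_{t,s}=S_{t,r}S_{r,s},\qquad \Phi_{t,s}=\Phi_{t,r}+S_{t,r}\Phi_{r,s},\qquad t\leq r\leq s .
\end{equation}

Put $\ell(p,u)=(p,u)+\frac12\|u\|^2$. The \emph{Hamiltonian} $F(p)=\min_{\|u\|\leq\rho}\ell(p,u)$ is $\rho$-Lipschitz, and $F(0)=0$. The unique minimizer $\mG(p)$ is the projection of $-p$ onto the ball of radius $\rho$, so $\mG$ is $1$-Lipschitz. With $\chi(a)=\max(a,0)^2$, completing the square gives
\begin{equation}\label{square}
\ell(p,u)-F(p)=\tfrac12\big[\|u+p\|^2-\chi(\|p\|-\rho)\big].
\end{equation}
In terms of the remaining time $t$, the HJB equation is
\begin{equation}\label{hjb}
D_tv=\mathscr L_{T-t}v+F(Dv)+\phi,\qquad v(0,\cdot)=f,
\end{equation}
where
\begin{align*}
\mathscr L_sg(x)={}&\tfrac12\tr(QD^2g(x))+(-Ax+B(x),Dg(x))\\
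&+\int_{\mZ}\big[g(x+G(s,z))-g(x)-(G(s,z),Dg(x))\big]\mu(\mathrm dz).
\end{align*}

\begin{Def}
A function $v\in C([0,T]\times H)$ is a \emph{mild solution} of \eqref{hjb} with weight $\gamma$ if $v(t,\cdot)\in C^1_\gamma(H)$ for $t>0$ and, for all $(t,x)\in[0,T]\times H$,
\begin{equation}\label{mild}
v(t,x)=S_{T-t,T}f(x)+\int_0^tS_{T-t,T-s}\big[F(Dv(s,\cdot))+\phi\big](x)\dd s .
\end{equation}
\end{Def}

\begin{Rem}\label{rem:time}
If $G$ does not depend on time, then $S_{T-t,T-s}$ is the semigroup $S_{t-s}$, and \eqref{mild} is exactly the formula in \cite{MSS}. That paper keeps the semigroup notation for time-dependent $G$. In that case the operators $S_{0,t}$ do not in general form a semigroup, and \eqref{mild} is the variation of constants formula for \eqref{hjb}. The equation with $\mathscr L_t$ in place of $\mathscr L_{T-t}$ is covered by applying Theorem \ref{thm1} to $G(T-\cdot,\cdot)$.
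\end{Rem}

Let $\mF^t_s=\sigma(L(q)-L(t):t\leq q\leq s)$. Our candidate for $v(T-t,x)$ is the \emph{value function}
\begin{equation}\label{value}
\mV(t,x)=\inf\big\{\mJ(t,T;x,U):\ U\in\mU^{t,T}_\rho\text{ is $\{\mF^t_s\}$-predictable}\big\}.
\end{equation}
The restriction on the filtration is only a convenience, since \eqref{dynkin} below shows that no admissible control does better. For given $(t,x)$ and any $U\in\mU^{t,T}_\rho$, we set
\[
\psi^U(s)=\E\Big[\int_t^s\Big(\phi(X(q))+\frac12\|U(q)\|^2\Big)\dd q+\mV(s,X(s))\Big].
\]
Thus $\psi^U(t)=\mV(t,x)$ and $\psi^U(T)=\mJ(t,T;x,U)$.

Let $\mC_r(U)$ be the set of admissible controls that agree with $U$ on $[t,r]$ and are $\{\mF_r\vee\mF^r_q\}_{q\geq r}$-predictable on $(r,T]$. \emph{Bellman's principle}, proved in Appendix \ref{app}, states that
\begin{equation}\label{dpp}
\psi^U(r)=\inf_{U'\in\mC_r(U)}\psi^{U'}(s),\qquad t\leq r\leq s\leq T .
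\end{equation}

\section{A-priori Estimates}

Constants $C$ depend only on $T,\rho,\kappa,Q,G,\mu$ and on the exponents involved. When two solutions $X,X'$ of \eqref{state} start at time $t$ from $x,y$ with admissible controls $U,U'$, we write
\[
\Lambda=1+\en X_{t,T}+\en{X'}_{t,T},\qquad R=1+\|x\|+\|y\| .
\]
If only one initial point is present, we take $y=x$.

\begin{Lem}\label{lem:mom}
For every $p\geq1$, we have $\E\Lambda^p\leq CR^p$, uniformly in $t,U,U'$.
\end{Lem}

\begin{proof}
The It\^o formula for the square of the norm \cite{GK} gives
\begin{equation}\label{ito}
\|X(s)\|^2+2\int_t^s\|X\|_1^2\dd r=\|x\|^2+2\int_t^s(U,X)\dd r+2\int_t^s(X(r-),\mathrm dL)+[L]_s-[L]_t .
\end{equation}
For $n>\|x\|$, let $\sigma_n=\inf\{s\geq t:\|X(s)\|\geq n\}\wedge T$ and $Z_n=\sup_{t<r\leq\sigma_n}\|X(r-)\|\leq n$. By the Burkholder-Davis-Gundy inequality,
\[
\E\en X_{t,\sigma_n}^{2p}\leq C\Big(\|x\|^{2p}+\E[L]_T^p+\E\big[Z_n^p(1+[L]_T^{p/2})\big]\Big)\leq C(1+\|x\|^{2p})+\frac12\E Z_n^{2p}.
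\]
Since $Z_n\leq\en X_{t,\sigma_n}$, the last term can be absorbed. Now let $n\to\infty$.
\end{proof}

The next lemma takes the place of the exponential moments. For $a\in\mathcal E_{t,s}$, $h\in H$ and $u\in L^1(t,s;H)$, consider
\begin{equation}\label{lin}
w'+Aw=D_\xi(aw)+u,\qquad w(t)=h .
\end{equation}
By standard linear parabolic theory, it has a unique solution in $C([t,s];H)\cap L^2(t,s;V)$. We call $(a,h,u)$ the \emph{data} of $w$.

\begin{Lem}\label{lem:lin}
With $k=\|h\|+\int_t^s\|u\|\dd r$, we have $\en w\leq3(1+\en a)k$.
\end{Lem}

\begin{proof}
Let $\beta(y)=\sqrt{y^2+\delta^2}$ with $\delta>0$. Then $|\beta'|\leq1$, $\beta'(0)=0$, $\beta''>0$ and $y^2\beta''(y)\leq\delta$. Testing \eqref{lin} with $\beta'(w)\in V$, we get
\[
\frac{\mathrm d}{\mathrm dr}\int_0^1\beta(w)\dd\xi=-\int_0^1\beta''(w)\big[(D_\xi w)^2+awD_\xi w\big]\dd\xi+(u,\beta'(w))\leq\frac\delta4\|a\|^2+\|u\| .
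\]
Integrating and letting $\delta\to0$ gives $\|w(r)\|_{L^1}\leq k$ for all $r$. Hence, by \eqref{sob},
\[
(D_\xi(aw),w)=\frac12\int_0^1w^2D_\xi a\dd\xi\leq\frac12\|a\|_1\|w\|_{L^4}^2\leq k\|a\|_1\|w\|_1 .
\]
Testing \eqref{lin} with $w$ now yields $\frac12\|w(r)\|^2+\int_t^r\|w\|_1^2\dd q\leq k(1+\en a)\en w$ for every $r$. Therefore $\en w^2\leq3k(1+\en a)\en w$.
\end{proof}

For fixed $t$, write $Y^x=Y^{t,x}$, and let $\eta^{x,h}$ be the solution of \eqref{lin} with data $(Y^x,h,0)$.

\begin{Lem}\label{lem:flow}
Let $k=\|y-x\|+\int_t^s\|U'-U\|\dd r$, and let $\zeta$ have data $(X,y-x,U'-U)$. Then, on $[t,s]$,
\begin{equation}\label{diff}
\en{X'-X}\leq C\Lambda k,\qquad \en{X'-X-\zeta}\leq C\Lambda^3k^2 .
\end{equation}
Moreover, with $X=Y^x$ and $X'=Y^y$,
\begin{equation}\label{eta}
\en{\eta^{x,h}}\leq C\Lambda\|h\|,\qquad \en{\eta^{x,h}-\eta^{y,h}}\leq C\Lambda^3\|x-y\|\|h\| .
\end{equation}
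\end{Lem}

\begin{proof}
The four functions solve \eqref{lin} with the respective data
\begin{gather*}
\big(\tfrac12(X+X'),\,y-x,\,U'-U\big),\qquad \big(X,\,0,\,B(X'-X)\big),\\
(Y^x,h,0),\qquad \big(Y^x,\,0,\,D_\xi((Y^x-Y^y)\eta^{y,h})\big).
\end{gather*}
Apply Lemma \ref{lem:lin} to each in turn, using \eqref{prod} for the source terms.
\end{proof}

The functionals $\int_t^s\phi(X)\dd q$ and $f(X(s))$ both have the form $b(X,X)$, where $b$ is a symmetric bilinear form on $\mathcal E_{t,s}$ of norm at most one. Taking $U=0$ for the first bound, and the same control from $x$ and from $y$ for the second, we obtain
\begin{equation}\label{lip}
0\leq\mV(t,x)\leq C(1+\|x\|)^2,\qquad |\mV(t,x)-\mV(t,y)|\leq CR^2\|x-y\| .
\end{equation}
The same Lipschitz bound holds for each $\mJ(t,T;\cdot,U)$. By \eqref{diff}, the function $x\mapsto\E\,b(Y^x,Y^x)$ has Fr\'echet derivative $h\mapsto2\E\,b(Y^x,\eta^{x,h})$. Hence \eqref{diff} and \eqref{eta} show that $\Phi_{t,s},S_{t,s}f\in C^1(H)$, with
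\begin{equation}\label{quad}
\|D\Phi_{t,s}(x)-D\Phi_{t,s}(y)\|+\|DS_{t,s}f(x)-DS_{t,s}f(y)\|\leq CR^4\|x-y\| .
\end{equation}

\begin{Rem}\label{rem:exp}
Proposition 4.2 of \cite{MSS} asserts in particular that $\E\exp(\varepsilon\|Y_m(t)\|^2)<\infty$ for small $\varepsilon>0$. Here $Y_m$ is a Galerkin approximation with nonlinearity $\frac12D_\xi g_m(Y_m)$, where $0\leq g_m\leq m$. Let $\mu$ be a unit point mass and $G=e_1=\sqrt2\sin\pi\xi$, which the hypotheses of \cite{MSS} allow. The nonlinearity contributes a bounded drift to $(Y_m,e_1)$, so
\[
(Y_m(t),e_1)\geq e^{-\pi^2t}N_t+\Gamma_t-c(m,x),
\]
where $N_t$ is a Poisson variable of mean $t$ and $\Gamma_t$ is an independent centered Gaussian variable. Since $\sum_ne^{an^2}t^n/n!=\infty$ for all $a,t>0$, the exponential moment is infinite for all $\varepsilon,t>0$.
\end{Rem}

\section{Smoothing Properties and Regularity of the Value Function}

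\begin{Pro}[Bismut-Elworthy-Li formula]\label{pro:bel}
Let $\tau=s-t>0$, and let $g:H\to\mathbb R$ be continuous with polynomial growth. Put $g_x=g(Y^x(s))$. Then $S_{t,s}g\in C^1(H)$ and
\begin{equation}\label{bel}
(DS_{t,s}g(x),h)=\E[g_xM^{x,h}],\qquad M^{x,h}=\frac1\tau\int_t^s(Q^{-1/2}\eta^{x,h},\mathrm dW).
\end{equation}
Moreover,
\begin{align}
\|DS_{t,s}g(x)\|&\leq C\tau^{-\alpha}(1+\|x\|)\|g_x\|_{L^2(\Omega)},\label{s1}\\
\|DS_{t,s}g(x)-DS_{t,s}g(y)\|&\leq C\tau^{-\alpha}\big(R\|g_x-g_y\|_{L^2(\Omega)}+R^3\|x-y\|\|g_y\|_{L^2(\Omega)}\big).\label{s2}
\end{align}
\end{Pro}

\begin{proof}
By $(H_1)$ and H\"older's inequality, every $w\in\mathcal E_{t,s}$ satisfies
\[
\int_t^s\|Q^{-1/2}w\|^2\dd r\leq C\int_t^s\|w\|^{2-2\kappa}\|w\|_1^{2\kappa}\dd r\leq C\tau^{1-\kappa}\en w^2 .
\]
The It\^o isometry, \eqref{eta} and Lemma \ref{lem:mom} then give
\[
\|M^{x,h}\|_{L^2(\Omega)}\leq C\tau^{-\alpha}R\|h\|,\qquad \|M^{x,h}-M^{y,h}\|_{L^2(\Omega)}\leq C\tau^{-\alpha}R^3\|x-y\|\|h\| .
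\]
Thus the linear functional $h\mapsto\E[g_xM^{x,h}]$ obeys the bounds \eqref{s1} and \eqref{s2}. In particular, it is norm continuous in $x$. It therefore suffices to prove
\begin{equation}\label{belint}
S_{t,s}g(x+h)-S_{t,s}g(x)=\int_0^1\E\big[g_{x+\theta h}M^{x+\theta h,h}\big]\dd\theta .
\end{equation}
The function $g$ is a pointwise limit of smooth compactly supported functions of finitely many coordinates, with a common polynomial bound. By dominated convergence, we may assume that $g$ is such a function.

Let $u$ be a bounded predictable $H$-valued process. For small $\lambda$, let $X^\lambda$ solve \eqref{state} with control $\lambda Q^{1/2}u$. By Girsanov's theorem, under the density
\[
\Theta_\lambda=\exp\Big(-\lambda\int_t^s(u,\mathrm dW)-\frac{\lambda^2}2\int_t^s\|u\|^2\dd r\Big),
\]
the process $W+\lambda\int_t^\cdot u\dd r$ is a Wiener process on $[t,s]$, and the compensator of $N$ is unchanged. So this pair has the original joint law, and $\E[\Theta_\lambda g(X^\lambda(s))]=S_{t,s}g(x)$. Differentiating at $\lambda=0$ by means of \eqref{diff}, we find
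\[
\E\big(Dg(Y^x(s)),\zeta(s)\big)=\E\Big[g_x\int_t^s(u,\mathrm dW)\Big],
\]
where $\zeta$ has data $(Y^x,0,Q^{1/2}u)$. By Lemmas \ref{lem:mom} and \ref{lem:lin}, both sides are continuous in $u\in L^2(\Omega\times(t,s);H)$. We may therefore take $u=\tau^{-1}Q^{-1/2}\eta^{x,h}$, for which $\zeta(r)=\tau^{-1}(r-t)\eta^{x,h}(r)$. The left side becomes $\E(Dg(Y^x(s)),\eta^{x,h}(s))$, which by \eqref{diff} is the derivative of $S_{t,s}g$ at $x$ in the direction $h$. This proves \eqref{belint}.
\end{proof}

Next we bound the effect of the control over a short time.

\begin{Lem}\label{lem:psi}
For $U\in\mU^{t,T}_\rho$ and $t\leq r\leq s\leq T$, we have $|\psi^U(s)-\psi^U(r)|\leq C(1+\|x\|)^3(s-r)$. In particular,
\begin{equation}\label{delta}
\Delta_{r,s}:=\mV(r,\cdot)-S_{r,s}\mV(s,\cdot)-\Phi_{r,s}\quad\text{satisfies}\quad|\Delta_{r,s}(x)|\leq C(1+\|x\|)^3(s-r).
\end{equation}
\end{Lem}

\begin{proof}
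For $U'\in\mC_r(U)$, \eqref{diff} gives $\en{X'-X}_{t,s}\leq C\Lambda(s-r)$. By \eqref{lip}, it follows that $|\psi^{U'}(s)-\psi^U(s)|\leq C(s-r)\E\Lambda^3$. Now use \eqref{dpp} and Lemma \ref{lem:mom}. The case $t=r$, $U=0$ is \eqref{delta}.
\end{proof}

\begin{Pro}\label{pro:c1}
We have $\mV\in C([0,T]\times H)$. For every $t\in[0,T]$, $\mV(t,\cdot)\in C^1(H)$ and $\|D\mV(t,x)\|\leq C(1+\|x\|)^2$.
\end{Pro}

\begin{proof}
Differentiability is clear for $t=T$. For $t<T$, put
\[
t_k=t+2^{-k}(T-t),\qquad v_k=S_{t,t_k}\mV(t_k,\cdot)+\Phi_{t,t_k},\qquad k\geq0 .
\]
These functions belong to $C^1(H)$, and $v_k\to\mV(t,\cdot)$ by \eqref{delta}. By \eqref{markov},
\[
v_{k+1}-v_k=S_{t,t_{k+1}}\Delta_{t_{k+1},t_k}.
\]
Since $t_k-t_{k+1}=t_{k+1}-t$, the estimates \eqref{s1} and \eqref{delta} give
\[
\|Dv_{k+1}(x)-Dv_k(x)\|\leq C(1+\|x\|)^4\,2^{-k(1-\alpha)} .
\]
So $Dv_k$ converges uniformly on balls, and $\mV(t,\cdot)\in C^1(H)$. The gradient bound follows from \eqref{lip}.

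In view of \eqref{lip}, joint continuity follows from continuity in time for each $x$ in the dense set $V$. Let $r<s$ and $Y=Y^{r,x}$. By \eqref{ito},
\[
\E\|Y(s)-x\|^2+2\Phi_{r,s}(x)=\E([L]_s-[L]_r)-2\E(Y(s)-x,x).
\]
The equation for $Y$ and \eqref{prod} give $|\E(Y(s)-x,x)|\leq CR^2\|x\|_1\sqrt{s-r}$. So the left side tends to zero as $s-r\to0$, and hence so does
\[
|\mV(r,x)-\mV(s,x)|\leq|\Delta_{r,s}(x)|+\Phi_{r,s}(x)+CR^2\big(\E\|Y(s)-x\|^2\big)^{1/2}.\qedhere
\]
\end{proof}

The coordinates of $D\mV$ are limits of continuous difference quotients. Thus $D\mV$ is jointly Borel measurable.

\section{Solvability of the HJB Equation and of the Control Problem}

Both main results rest on the following identity.

\begin{Pro}\label{pro:dynkin}
For all $t\leq s\leq T$, $x\in H$ and $U\in\mU^{t,T}_\rho$, with $p(q)=D\mV(q,X(q))$,
\begin{equation}\label{dynkin}
\psi^U(s)=\mV(t,x)+\E\int_t^s\big[\ell(p(q),U(q))-F(p(q))\big]\dd q .
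\end{equation}
\end{Pro}

\begin{proof}
Since $\psi^U$ is Lipschitz, it is enough to compute its left derivative almost everywhere. Fix a Lebesgue point $s>t$ of $U:[t,T]\to L^2(\Omega;H)$, and put $p=p(s)$ and $r=s-\tau$. We claim that, as $\tau\downarrow0$,
\begin{equation}\label{expand}
\psi^{U'}(s)-\psi^U(s)=\E\int_r^s\big[\ell(p,U'(q))-\ell(p,U(q))\big]\dd q+o(\tau),
\end{equation}
uniformly in $U'\in\mC_r(U)$.

To prove this, take any sequence $\tau\downarrow0$ and any corresponding controls $U'$. The difference $w=X'-X$ vanishes on $[t,r]$ and satisfies $\en w_{r,s}\leq C\Lambda\tau$. All moments of $\Lambda$ are bounded along the sequence. The error in \eqref{expand} is $\E[I_1+I_2+I_3]$, where
\begin{gather*}
I_1=\int_r^s\big(\|X+w\|_1^2-\|X\|_1^2\big)\dd q,\qquad I_2=\mV(s,X(s)+w(s))-\mV(s,X(s))-(p,w(s)),\\
I_3=(p,d),\qquad d=w(s)-\int_r^s(U'-U)\dd q .
\end{gather*}
Each $|I_j|/\tau$ is at most $C\Lambda^3$. By uniform integrability, it suffices to show that $I_j/\tau\to0$ in probability. For $I_1$, we have
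\[
|I_1|/\tau\leq C\Lambda\Big(\int_r^s\|X\|_1^2\dd q\Big)^{1/2}+C\Lambda^2\tau .
\]
For $I_2$, we use $\|w(s)\|\leq C\Lambda\tau$ and the Fr\'echet differentiability of $\mV(s,\cdot)$ at the point $X(s)$, which does not depend on $\tau$. For $I_3$, the equation for $w$ gives
\[
d=\int_r^s\big[-Aw+\tfrac12D_\xi((X+X')w)\big]\dd q,
\]
so $\|d\|_{V'}\leq C\Lambda^2\tau^{3/2}$ by \eqref{prod}. Also $\|d\|\leq C\Lambda\tau$. If $P_n$ is the projection onto the first $n$ eigenvectors of $A$, then
\[
|I_3|/\tau\leq C\Lambda\|p-P_np\|+C\Lambda^2\sqrt\tau\,\|P_np\|_1 .
\]
Letting $\tau\to0$ and then $n\to\infty$ completes the proof of \eqref{expand}.

We now minimize over $U'$. Always $\ell(p,U'(q))\geq F(p)$. On the other hand, the control equal to $u_r=\mG(D\mV(s,X(r)))$ after time $r$ belongs to $\mC_r(U)$. Almost surely, $X(r)\to X(s-)=X(s)$ as $r\uparrow s$, and so $\E\,\ell(p,u_r)\to\E F(p)$. Therefore \eqref{dpp} and \eqref{expand} yield
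\[
\psi^U(s)-\psi^U(r)=\E\int_r^s\big[\ell(p,U(q))-F(p)\big]\dd q+o(\tau)=\tau\,\E\big[\ell(p,U(s))-F(p)\big]+o(\tau).\qedhere
\]
\end{proof}

\begin{Thm}\label{thm1}
Under Assumption \ref{ass}, the function $v(t,x)=\mV(T-t,x)$ is a mild solution of \eqref{hjb} with every weight $\gamma>0$. Moreover, $|v(t,x)|+\|Dv(t,x)\|\leq C(1+\|x\|)^2$ on $[0,T]\times H$.
\end{Thm}

\begin{proof}
The regularity and the bounds are given by \eqref{lip} and Proposition \ref{pro:c1}. For $U=0$, the identity \eqref{dynkin} reads
\begin{equation}\label{mild2}
\mV(t,\cdot)=S_{t,s}\mV(s,\cdot)+\Phi_{t,s}+\int_t^sS_{t,q}F(D\mV(q,\cdot))\dd q .
\end{equation}
Taking $s=T$ and reversing time gives \eqref{mild}.
\end{proof}

To solve the closed loop equation on the given probability space, we need one more estimate.

\begin{Lem}\label{lem:c11}
Let $m=5+2\alpha/(1-\alpha)$. Then $\|D\mV(t,x)-D\mV(t,y)\|\leq CR^m\|x-y\|$ for all $t\in[0,T]$ and $x,y\in H$.
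\end{Lem}

\begin{proof}
For $\varepsilon>0$, the quantity
\[
K_\varepsilon=\sup_{t,x,y}\frac{\|D\mV(t,x)-D\mV(t,y)\|}{R^m(\|x-y\|+\varepsilon)}
\]
is finite by Proposition \ref{pro:c1}. Fix $t<T$, $x,y\in H$ and $\tau\in(0,1]$. Put $s=(t+\tau)\wedge T$ and $\delta=\|x-y\|+\varepsilon$. We differentiate \eqref{mild2}, which is allowed under the integral by \eqref{s1}, and compare the gradients at $x$ and $y$.

The first two terms contribute at most $C\tau^{-\alpha}R^5\delta$. This follows from \eqref{s2}, \eqref{lip}, \eqref{diff} and \eqref{quad} if $s<T$, and from \eqref{quad} alone if $s=T$. For $g=F(D\mV(q,\cdot))$, we have
\[
|g(Y^y(q))|\leq C\Lambda^2,\qquad |g(Y^x(q))-g(Y^y(q))|\leq CK_\varepsilon\Lambda^{m+1}\delta .
\]
So, by \eqref{s2}, the integral contributes at most $C\tau^{1-\alpha}(K_\varepsilon R^{m+2}+R^5)\delta$. Altogether,
\[
\|D\mV(t,x)-D\mV(t,y)\|\leq C_*\big(\tau^{-\alpha}R^5+\tau^{1-\alpha}R^{m+2}K_\varepsilon\big)\delta,
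\]
with $C_*\geq1$ independent of $\varepsilon,\tau,t,x,y$. Choose $\tau$ so that $\tau^{1-\alpha}=(2C_*R^2)^{-1}$. By the choice of $m$, the right side is at most $(C+\frac12K_\varepsilon)R^m\delta$. This bound is trivial for $t=T$. Hence $K_\varepsilon\leq2C$, and we let $\varepsilon\to0$.
\end{proof}

\begin{Thm}\label{thm2}
Let Assumption \ref{ass} hold, and let $v$ be as in Theorem \ref{thm1}. For every $x\in H$ and $U\in\mU^{0,T}_\rho$, with corresponding state $X$,
\begin{equation}\label{verif}
\begin{aligned}
\mJ(0,T;x,U)=v(T,x)+\frac12\E\int_0^T\Big[&\|U(t)+Dv(T-t,X(t))\|^2\\
&-\chi\big(\|Dv(T-t,X(t))\|-\rho\big)\Big]\dd t .
\end{aligned}
\end{equation}
Furthermore, the closed loop equation
\begin{equation}\label{loop}
\mathrm d\widetilde X=\big[-A\widetilde X+B(\widetilde X)+\mG(Dv(T-t,\widetilde X))\big]\dd t+\mathrm dL,\qquad\widetilde X(0)=x,
\end{equation}
has a unique adapted solution with paths in $\mathcal E_{0,T}$. The control $\widetilde U(t)=\mG(Dv(T-t,\widetilde X(t)))$ is optimal in $\mU^{0,T}_\rho$, and its cost is $v(T,x)$.
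\end{Thm}

\begin{proof}
By \eqref{square}, the identity \eqref{verif} is \eqref{dynkin} with $t=0$ and $s=T$.

Write $X^U$ for the state with control $U$, and let $Y=Y^{0,x}$. Solutions of \eqref{loop} correspond to fixed points of the map $(\mathcal TU)(t)=\mG(D\mV(t,X^U(t)))$ on $\mU^{0,T}_\rho$. The difference $w=X^U-Y$ solves $w'+Aw=D_\xi(Yw)+B(w)+U$ with $w(0)=0$. Testing with $w$ gives
\[
\frac{\mathrm d}{\mathrm dt}\|w\|^2+\|w\|_1^2\leq(1+\|Y\|_1^2)\|w\|^2+\rho^2 .
\]
By Gr\"onwall's inequality, $\en{X^U}$ is bounded by an almost surely finite random variable that does not depend on $U$. Lemma \ref{lem:c11} and \eqref{diff} then give an almost surely finite $c(\omega)$, independent of $U$ and $U'$, such that
\[
\|(\mathcal TU)(t)-(\mathcal TU')(t)\|\leq c(\omega)\int_0^t\|U(r)-U'(r)\|\dd r .
\]
Hence the iterates $U_n=\mathcal T^n0$ satisfy $\|U_{n+1}(t)-U_n(t)\|\leq\rho\,(c(\omega)t)^n/n!$. They converge almost surely, uniformly in $t$, to an admissible fixed point $\widetilde U$. It is unique by Gr\"onwall's inequality.

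Finally, by \eqref{square}, the integrand in \eqref{verif} is nonnegative for every admissible $U$ and vanishes for $\widetilde U$. Thus $\mJ(0,T;x,\widetilde U)=v(T,x)\leq\mJ(0,T;x,U)$.
\end{proof}

\appendix
\section{Proof of Bellman's Principle}\label{app}

We prove \eqref{dpp} by the usual conditioning and pasting argument (compare \cite[Chapter 4]{YZ}). It uses only the pathwise solvability of \eqref{state} and the growth and continuity in $x$ of $\mJ$ and $\mV$, which were obtained in Section 4.

Put $\mH_q=\mF_r\vee\mF^r_q$ and $\iota(s)=\inf_{U'\in\mC_r(U)}\psi^{U'}(s)$. Since $\iota(r)=\psi^U(r)$, it suffices to show that $\iota(s)=\iota(T)$ for every $s\in[r,T]$. Let $U'\in\mC_r(U)$, with state $X'$. Then $X'(s)$ is $\mH_s$-measurable, $\mH_s$ is independent of $\mF^s_T$, and $\mH_q=\mH_s\vee\mF^s_q$ for $q\geq s$.

By the monotone class theorem, on $(s,T]$ we can write
\[
U'(q,\omega)=u\big(\omega;q,(L-L(s))(\omega)\big),\qquad\|u\|\leq\rho,
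\]
where $u$ is measurable for the product of $\mH_s$ and the predictable $\sigma$-field of the space of c\`adl\`ag paths on $[s,T]$. When its first argument is frozen, $u$ defines a competitor in the definition \eqref{value} of $\mV(s,\cdot)$. By independence, the conditional expectation given $\mH_s$ of the cost incurred after time $s$ is therefore at least $\mV(s,X'(s))$. Hence $\psi^{U'}(T)\geq\psi^{U'}(s)$, and $\iota(T)\geq\iota(s)$.

Conversely, let $\delta>0$. A competitor that is $\delta/2$-optimal for $\mV(s,y)$ is $\delta$-optimal in a neighborhood of $y$. Since $H$ is separable, there are a countable Borel partition $\{O_j\}$ of $H$ and $\{\mF^s_q\}$-predictable admissible controls $U_j$ such that
\[
\mJ(s,T;y,U_j)\leq\mV(s,y)+\delta,\qquad y\in O_j .
\]
Let $U''$ equal $U'$ on $[t,s]$ and $\sum_j\mathbf 1_{O_j}(X'(s))U_j$ on $(s,T]$. Then $U''\in\mC_r(U)$, and independence gives $\psi^{U''}(T)\leq\psi^{U'}(s)+\delta$. Hence $\iota(T)\leq\iota(s)$, which proves \eqref{dpp}.\qed

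\end{document}
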